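# Constrained multi-cluster game: Tight limits on deterministic Nash equilibrium seeking in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for constrained multi-cluster games can converge linearly, although each action set is known only inside its own cluster. This paper determines how much faster a deterministic algorithm can be. We make the costs public and let a cluster minimize any strictly convex function over its action set in one call, which covers projections and best responses. For two clusters of dimension $d\ge30$, condition number $\kappa\ge2$, and one call per cluster between exchanges, the best worst-case asymptotic rate is $\exp(-\Theta(k/\min\{\kappa,d\}))$ after $k$ rounds. The lower bound holds at every round of a single game with quadratic costs in fixed dimension, so it rules out superlinear convergence. Its leading constant is also sharp: with $Q$ calls per round and directed round-trip time $D$, the optimal exponent is $(1+o(1))D^{-1}\ln\frac{\kappa+1}{\kappa-1}$ as $d/(\kappa DQ)\to\infty$. The proof builds the action sets adaptively and uses a volumetric barrier to reuse the same $d$ dimensions at every scale.

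## I. Introduction

Multi-cluster games describe networked systems in which agents cooperate within groups while the groups compete [2]. Networked microgrids are a typical example. The feasible schedules of a microgrid depend on its generators, batteries and demand, which its rivals do not know. A Nash equilibrium (NE) must therefore be found without any participant seeing the joint action set.

Linearly convergent algorithms for such games were developed for undirected networks in [3], [4]. Building on the Projected Push-Pull method [5], Nguyen, Bianchi, Dörfler, Nguyen and Nedić [1] obtain linear convergence with both private action sets and directed communication. Their theorem concerns a fixed, finite-dimensional game. It leaves open how much could be gained from memory, adaptive step-sizes, quasi-Newton metrics or exact local solvers, especially when the costs are quadratic. The impossibility results of [5], recalled in [1], concern error inequalities for one particular update.

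Lower bounds of order $\kappa\ln(1/\text{accuracy})$ are known for strongly monotone games with condition number $\kappa$ [6], [7]. Related bounds cover proximal oracles [8], communication rounds [9], [10], and gradient-span methods for distributed saddle problems [11]. For adaptive methods, such bounds typically use chain-like instances whose dimension is infinite or grows with the number of iterations. They do not limit the asymptotic rate in a fixed game. For example, an affine action set in $\mathbb R^d$ is revealed by $d+1$ projections.

In fixed dimension, lower bounds are available for oblivious iterations [12]. Nemirovski and Yudin [13] treat general methods for convex minimization, tightly in the nonsmooth case and up to a logarithmic factor in the smooth strongly convex case. Their oracles are local. A cluster that knows its action set can instead optimize globally over it. With public costs and only one cluster, a single such call solves the problem. To our knowledge, no tight fixed-dimension bound is available when two competing clusters have this ability.

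**Contributions.** Let $\kappa\ge2$. Suppose each of two clusters makes at most $Q$ optimization calls per round, and a round trip between them takes $D$ rounds. For every deterministic algorithm and every $d\ge15DQ$, we construct action sets in $\mathbb R^d$ on which the error is at least

$$\frac1{4\sqrt\kappa}\exp\Big(-O\Big(\frac1{\kappa D}+\frac Qd\Big)(k+2D)\Big)$$

at every round $k$ (Theorem 1). The costs are public quadratics, so the difficulty comes entirely from the private sets. Two classical methods show that the exponent is tight, with no logarithmic loss, when $Q=1$ and $D=2$. They also show that its leading constant is exact as $d/(\kappa DQ)\to\infty$ (Theorem 2).

The construction is a resisting oracle in the sense of [13], and its alternation between the clusters follows the chains of [7]–[9]. To continue a chain forever in $\mathbb R^d$, we let the adversary control a regularized form of Vaidya's volumetric barrier [14], which was introduced for upper bounds. The idea of moving orthogonally to nearly tight constraints comes from discrepancy minimization [15], [16].

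**Notations.** Norms are Euclidean, and $\Pi_X$ is the projection onto $X$. We write $A\preceq B$ if $B-A$ is positive semidefinite. A vector $w\in\mathbb R^{2d}$ has blocks $w_1,w_2\in\mathbb R^d$. For $h\in\{1,2\}$, we set $h'=3-h$.

## II. Problem Formulation

### A. Multi-cluster Game

Cluster $h$ has $N_h$ agents, an action $x_h\in X_h$, and a cost $F_h$ equal to the average of its agents' costs $f^i$. The game mapping $M$ has blocks $M_h=\nabla_hF_h$. We use the hypotheses of [1].

**Assumption 1.** Each $X_h$ is nonempty, closed and convex. For each agent $i$ of cluster $h$, the cost $f^i$ is convex and differentiable in $x_h$, and $\nabla_hf^i$ is Lipschitz. The mapping $M$ is $\mu$-strongly monotone and $L$-Lipschitz on the whole space.

The unique NE is then the point $x^*\in X=\prod_hX_h$ such that

$$\langle M_h(x^*),\xi-x_h^*\rangle\ge0\quad\text{for all }\xi\in X_h\text{ and all }h.\tag{1}$$

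Let $\mathfrak G(\kappa,d)$ be the class of two-cluster games satisfying Assumption 1 with $L/\mu\le\kappa$ and with $X_1,X_2$ contained in the unit ball of $\mathbb R^d$.

### B. Communication and Access to the Action Sets

An algorithm knows all the costs and learns about the action sets only through calls.

**Definition 1 (Call).** In a call, cluster $h$ chooses a strictly convex function $\varphi:\mathbb R^d\to\mathbb R$ and receives the answer $\arg\min_{\xi\in X_h}\varphi(\xi)$.

In each round $k=1,2,\ldots$, each cluster makes at most $Q$ successive calls. An answer obtained by cluster $h$ in round $k$ is available to that cluster at once. It is available to cluster $h'$ from round $k+D_h$ onward, where $D_h\ge1$ is an integer. The round-trip time is $D=D_1+D_2$. Thus $D=2$ means that everything is exchanged after every round.

Each call may be any deterministic function of the costs and the available answers. After round $k$, the algorithm reports an estimate $\hat x(k)\in\mathbb R^{2d}$, which may depend on all answers of rounds $1,\ldots,k$. Memory, computation and message size are unrestricted.

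**Remark 1.** On a network, $D_h$ is the directed distance from cluster $h$ to cluster $h'$ in the union of the communication graphs. Distances above one arise when further clusters act as relays. Our lower bound covers this case: give those clusters the decoupled costs $\frac\mu2\|x_l\|^2$ and known action sets.

**Definition 2 (Optimal exponent).** With the supremum taken over all such algorithms, let

$$\Lambda^*=\sup_{\text{algorithms}}\ \inf_{\mathfrak G(\kappa,d)}\ \liminf_{k\to\infty}\ -\frac1k\ln\|\hat x(k)-x^*\|.$$

## III. Construction

Fix an algorithm, $\kappa\ge2$, $\delta\in(0,1]$ and $d\ge15DQ$. In particular, $d\ge30$. Set

$$\mu=\frac1\kappa,\quad \nu=\sqrt{1-\mu^2},\quad q=\frac{\kappa-1}{\kappa+1},\quad \eta=\frac\delta{16},\quad \varepsilon=\frac\eta3,\quad \varrho=q(1+\eta)-\frac\eta q.$$

Every agent in cluster $h$ has cost $F_h$, where

$$F_1(x)=\tfrac\mu2\|x_1\|^2+\nu\langle x_1,x_2\rangle,\qquad F_2(x)=\tfrac\mu2\|x_2\|^2-\nu\langle x_1,x_2\rangle.\tag{2}$$

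Then $M(x)=(\mu x_1+\nu x_2,\ \mu x_2-\nu x_1)$ is a $\mu$-strongly monotone linear isometry, so $L/\mu=\kappa$. We first generate the answers and afterwards define action sets that justify them.

### A. Turns

We answer the calls in turns $j=1,2,\ldots$. Turn $j$ belongs to cluster $h(j)$, where $h(j)=1$ for odd $j$ and $h(j)=2$ for even $j$. Let $T_{-1}=T_0=0$ and $T_j=T_{j-1}+D_{h(j-1)}$. Turn $j$ handles the calls of cluster $h(j)$ in the rounds $T_{j-2}<k\le T_j$.

These calls depend on the other cluster's answers only up to round $T_{j-1}$, and those answers belong to earlier turns. The ordering is therefore valid. Each turn has at most $DQ$ calls.

Since $T_{2i}=iD$, the estimate $\hat x(k)$ is determined after

$$j(k)=2\lceil k/D\rceil+1\tag{3}$$

turns. We call it *due* in turn $j(k)+1$. At most $D$ estimates are due in any turn.

### B. State of the Adversary

The adversary keeps a center $z\in\mathbb R^{2d}$, a scale $s>0$, two levels $c_1,c_2\in\mathbb R$, and a finite list of *cuts*. A cut is an affine function

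$$\ell(w)=\langle v_\ell,\ b_1w_1+b_2w_2\rangle-\beta,\qquad v_\ell\ne0,\quad b_1^2+b_2^2=1,$$

with $\ell(z)>0$. Define the $d\times d$ matrices

$$G=\sum_\ell\frac{v_\ell v_\ell^{\mathsf T}}{\ell(z)^2},\qquad Z=\frac{z_1z_1^{\mathsf T}+z_2z_2^{\mathsf T}}s,\qquad A=I+Z+48sG.$$

The potential is $\Psi=\ln\det A\ge0$, and the *gaps* are

$$P_h=\langle M_h(z),z_h\rangle-c_h.$$

The adversary will answer cluster $h$ only when $P_h>0$. It changes the gaps as follows. Let $g$ be a unit vector orthogonal to $z_1$ and $z_2$. A *move toward $h$ of size $\tau$ along $g$* replaces $z$ by $z+\Delta$, where

$$\Delta_h=\sqrt\tau\,g,\qquad \Delta_{h'}=(-1)^{h+1}\sqrt{q\tau}\,g.$$

Because $\nu\sqrt q=1-\mu=(1+\mu)q$, its effect is

$$P_h\to P_h+\tau,\qquad P_{h'}\to P_{h'}-q\tau,\qquad \|\Delta\|^2=(1+q)\tau.\tag{4}$$

### C. Updates

Initially $z=0$, $s=s_0=1/(4\kappa)$, $c_1=s_0$, $c_2=0$, and there are no cuts. A turn of cluster $h$ starts from a state with

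$$P_h=-s,\qquad P_{h'}=0,\tag{5}$$

and has four steps.

- **Step 1 (Rescale).** While $A$ has at least $d/2$ eigenvalues larger than $5$, lower $c_h$ by $3s/4$ and replace $s$ by $s/4$. Then let $W$ be the span of the eigenvectors of $A$ with eigenvalue at most $5$.

- **Step 2 (Advance).** Choose a unit vector $g\in W$ orthogonal to $z_1$, $z_2$, and the block $\hat x_h(k)$ of every due estimate. Move toward $h$ with size $(1+\eta)s$ along $g$. Record the cut
$$w\mapsto\langle g,w_h\rangle-\sqrt s/2.\tag{6}$$

- **Step 3 (Answer).** With the current matrix $A$, fix the ellipsoid
$$\mathcal E=\{\xi\in\mathbb R^{2d}:\ \xi_1^{\mathsf T}A\xi_1+\xi_2^{\mathsf T}A\xi_2\le\varepsilon^2s\}.$$
Let $Y$ be the convex hull of $\{w_h:w\in z+\mathcal E\}$ and all answers given to cluster $h$ in earlier turns. Answer each call $\varphi$ of this turn with the minimizer $a$ of $\varphi$ over the compact set $Y$. Choose $n\in\partial\varphi(a)$ such that $\langle n,\xi-a\rangle\ge0$ on $Y$. Record the functions
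$$w\mapsto\langle n,w_h-a\rangle,\qquad w\mapsto\langle M_h(w),a\rangle-c_h\tag{7}$$
as cuts, omitting any that is constant. A cut keeps the value of $c_h$ with which it was recorded.

- **Step 4 (Hand over).** Choose a unit vector $g\in W$ orthogonal to $z_1$, $z_2$, and every $v_\ell$ recorded in this turn. Move toward $h'$ with size $\eta s/q$ along $g$. Replace $s$ by $\varrho s$.

In both moves, the sign of $g$ is chosen to give the smaller value of $\Psi$ after the move.

The first function in (7) keeps the answer correct when later points join the action set. The second keeps the answer from becoming a profitable deviation at the final equilibrium.

## IV. Analysis

### A. Preliminaries

We first bound $\varrho=q(1-t)$, where $t=\eta(q^{-2}-1)$. Since $q\in[1/3,1)$, we have $t\le1/2$. Convexity of $u\mapsto e^{2u}$ on $[0,\ln3]$ gives $q^{-2}-1\le8\ln(1/q)$. Hence $-\ln(1-t)\le2t\le\delta\ln(1/q)$, and

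$$\max\{1/6,\ q^{1+\delta}\}\le\varrho\le q.\tag{8}$$

For a cut $\ell$, recorded or not, define $\omega_\ell=48s\,v_\ell^{\mathsf T}A^{-1}v_\ell/\ell(z)^2$.

**Lemma 1.** The potential has the following properties.

(i) Recording a new cut increases $\Psi$ by $\ln(1+\omega_\ell)$. Every cut already recorded has $\omega_\ell\le1$.

(ii) Replacing $s$ by $\theta s$, with $\theta\in(0,1]$, increases $\Psi$ by at most $2\ln(1/\theta)$.

(iii) Each rescaling in Step 1 decreases $\Psi$ by at least $d/4$.

*Proof.* Part (i) follows from the rank-one determinant formula and from $48s\,v_\ell v_\ell^{\mathsf T}/\ell(z)^2\preceq A$ for a recorded cut.

For the other parts, note that $\det(B+C)\le(1+t)^2\det B$ whenever $B$ is positive definite, $0\preceq C\preceq tB$, and $C$ has rank at most two. In (ii), the new matrix is at most $A+(\theta^{-1}-1)Z$, and $Z\preceq A$. This proves (ii).

For (iii), let $\tilde A=(A+3I)/4$. Passing from $A$ to $\tilde A$ increases no eigenvalue, and it multiplies each eigenvalue above $5$ by at most $2/5$. The rescaled matrix is $\tilde A+\frac{15}4Z$, and $Z\preceq4\tilde A$. Hence $\Psi$ decreases by at least $\frac d2\ln\frac52-\ln256$. This exceeds $d/4$ for $d\ge30$. ∎

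**Lemma 2.** Let $\Delta=(t_1g,t_2g)$ with $\|g\|=1$. Suppose that

$$\|\Delta\|^2\le3s,\qquad \|\Delta\|^2\,g^{\mathsf T}Gg\le1/4.$$

Then $\ell(z\pm\Delta)\ge\ell(z)/2$ for every recorded cut. For at least one sign, replacing $z$ by $z\pm\Delta$ increases $\Psi$ by at most $5$.

*Proof.* Write $\ell(z\pm\Delta)=(1\pm\theta_\ell)\ell(z)$. By the Cauchy–Schwarz inequality,

$$\sum_\ell\theta_\ell^2\le\|\Delta\|^2g^{\mathsf T}Gg\le1/4,$$

which gives the first claim. Let $A_\pm$ be the two new matrices. By concavity of $\ln\det$, the change in $\Psi$ is at most

$$\operatorname{tr}\big(A^{-1}(A_\pm-A)\big)=\sum_\ell\omega_\ell\big((1\pm\theta_\ell)^{-2}-1\big)+\frac1s\sum_{i=1}^2\big(\pm2z_i^{\mathsf T}A^{-1}\Delta_i+\Delta_i^{\mathsf T}A^{-1}\Delta_i\big).$$

For $|\theta|\le1/2$, we have $(1+\theta)^{-2}-1\le-2\theta+8\theta^2$. Choose the sign that makes the sum of all linear terms nonpositive. Since $\omega_\ell\le1$ and $I\preceq A$, the remaining terms total at most $8\cdot\frac14+3=5$. ∎

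### B. Main Results

The key estimate is that the cost of a turn, measured by $\Psi$, depends neither on the dimension nor on the number of earlier turns.

**Lemma 3.** Every turn is well defined, keeps all recorded cuts positive at the center, and ends with (5) for the other cluster. Moreover:

(i) Any two pairs $(a,n)$ and $(\tilde a,\tilde n)$ generated for the same cluster satisfy $\langle n,\tilde a-a\rangle\ge0$.

(ii) Steps 2–4 together increase $\Psi$ by at most $18DQ\ln(1/\eta)$.

*Proof.* We use induction over the turns. We also show that every constant function omitted in (7) is nonnegative.

*Step 1.* The loop preserves (5). It terminates by Lemma 1(iii), because $\Psi\ge0$. Afterwards $\dim W>d/2$, and

$$s\,g^{\mathsf T}Gg\le1/12\quad\text{for all unit }g\in W.\tag{9}$$

Steps 2 and 4 impose at most $D+2$ and $2DQ+3$ orthogonality conditions, respectively. Both numbers are below $d/2$, so the required directions exist.

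*Step 2.* Here $\|\Delta\|^2=(1+q)(1+\eta)s\le3s$. By (9), Lemma 2 applies, and the move increases $\Psi$ by at most $5$. By (4),

$$P_h=\eta s,\qquad P_{h'}=-q(1+\eta)s.\tag{10}$$

The cut (6) has value at least $\sqrt s/2$ at the new center. Recording it increases $\Psi$ by at most $\ln193<6$.

*Step 3.* The maximum over $\mathcal E$ of the linear part of a cut is

$$\varepsilon\sqrt{s\,v_\ell^{\mathsf T}A^{-1}v_\ell}.\tag{11}$$

By Lemma 1(i), every cut recorded before this step is therefore nonnegative on $z+\mathcal E$.

Consider a pair $(a,n)$ from an earlier turn of cluster $h$. Its halfspace $\{\xi:\langle n,\xi-a\rangle\ge0\}$ contains $\{w_h:w\in z+\mathcal E\}$. By induction it also contains all earlier answers to cluster $h$. Hence it contains $Y$, and so it contains every new answer. Conversely, the halfspace of a new pair contains $Y$ by the choice of $n$, and $Y$ contains all answers to cluster $h$ up to the end of this turn. This proves (i). It also shows that the first function in (7) is nonnegative on $z+\mathcal E$.

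Every $\xi\in\mathcal E$ satisfies $\|\xi\|^2\le\varepsilon^2s$ and $\sum_{i,l}\langle z_i,\xi_l\rangle^2\le\varepsilon^2s^2$. Using $\mu^2+\nu^2=1$ and (10), we obtain, for all $\xi,\xi'\in\mathcal E$,

$$\begin{aligned}\langle M_h(z+\xi),z_h+\xi'_h\rangle-c_h&=P_h+\langle M_h(z),\xi'_h\rangle+\langle M_h(\xi),z_h\rangle+\langle M_h(\xi),\xi'_h\rangle\\&\ge\eta s-3\varepsilon s=0.\end{aligned}$$

Each earlier answer $a$ to cluster $h$ also satisfies $\langle M_h(z+\xi),a\rangle\ge c_h$. Indeed, its second function in (7) is nonnegative on $z+\mathcal E$, and $c_h$ never increases. By convexity, the same inequality holds for every $a\in Y$.

Thus both functions in (7) are nonnegative on $z+\mathcal E$. If such a function is not constant, (11) shows that it is positive at $z$ and that $\omega_\ell\le48/\varepsilon^2$. This bound persists as further cuts are recorded, since $A$ only grows. As $\eta\le1/16$, each of the at most $2DQ$ new cuts increases $\Psi$ by at most

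$$\ln(1+432/\eta^2)\le5\ln(1/\eta).$$

*Step 4.* The cuts of this turn contribute nothing to $g^{\mathsf T}Gg$. Each older cut kept at least half its value in Step 2, so (9) gives $s\,g^{\mathsf T}Gg\le1/3$. Also $\|\Delta\|^2=(1+q)\eta s/q\le s/4$. Lemma 2 applies again, and $\Psi$ increases by at most $5$.

By (4) and (10), the gaps become $P_h=0$ and $P_{h'}=-\varrho s$. Replacing $s$ by $\varrho s$ restores (5) for cluster $h'$. By (8) and Lemma 1(ii), this increases $\Psi$ by at most $2\ln6<4$.

The total increase is at most $20+10DQ\ln(1/\eta)\le18DQ\ln(1/\eta)$. ∎

**Theorem 1.** Let $\kappa\ge2$, $\delta\in(0,1]$ and $d\ge15DQ$. For every deterministic algorithm of Section II-B, there is a game in $\mathfrak G(\kappa,d)$ with the costs (2) such that

$$\|\hat x(k)-x^*\|\ge\frac1{4\sqrt\kappa}\,e^{-(k+2D)\Lambda_\delta}\quad\text{for all }k\ge1,$$

where

$$\Lambda_\delta=\frac{1+\delta}D\ln\frac{\kappa+1}{\kappa-1}+\frac{100Q}d\ln\frac{16}\delta.$$

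*Proof.* Run the construction forever. By (8), the scale in turn $j$ is at most $q^{j-1}s_0$. The lengths of the moves are therefore summable, and the center converges to a point $z^*$. By Lemma 3 and its proof, every function in (6) and (7) is nonnegative at $z^*$. Define $X_h$ as the closed convex hull of $z_h^*$ and all answers given to cluster $h$.

*The sets lie in the unit ball.* Each move is orthogonal to the current center, and the squared lengths of the two moves of a turn total at most $4s$. Hence, at all times,

$$\|z\|^2\le\frac{4s_0}{1-q}=\frac{\kappa+1}{2\kappa}\le\frac34.$$

Points of $\mathcal E$ have norm at most $1/48$, and $\sqrt{3/4}+1/48<1$. All answers, and thus both sets, lie in the unit ball.

*The answers are correct.* Let the call $\varphi$ have produced the pair $(a,n)$. By Lemma 3(i) and the first function in (7), we have $\langle n,\xi-a\rangle\ge0$ for all $\xi\in X_h$. Since $a\in X_h$ and $n\in\partial\varphi(a)$, the point $a$ minimizes $\varphi$ over $X_h$. Strict convexity makes it the only minimizer. By induction over the calls, the algorithm run on $X_1,X_2$ makes exactly the calls and estimates of the construction.

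*The equilibrium is $z^*$.* By (5), the gaps at the starts of the turns tend to zero. Thus $c_h$ decreases to $\langle M_h(z^*),z_h^*\rangle$. The second function in (7) now gives

$$\langle M_h(z^*),a\rangle\ge\langle M_h(z^*),z_h^*\rangle$$

for every answer $a$ to cluster $h$. This extends to all of $X_h$, so $x^*=z^*$ by (1).

*The scale decreases slowly.* The potential starts at zero and remains nonnegative. By Lemma 1(iii) and Lemma 3(ii), the number of rescalings in Step 1 of turns $1,\ldots,j+1$ is at most $72jDQ\ln(1/\eta)/d$. Each one halves $\sqrt s$. By (8) and $72\ln2<50$, the scale in Step 2 of turn $j+1$ satisfies

$$\sqrt s\ \ge\ \sqrt{s_0}\;q^{(1+\delta)j/2}\,e^{-50jDQ\ln(16/\delta)/d}\ =\ \sqrt{s_0}\,e^{-jD\Lambda_\delta/2}.$$

Take $j=j(k)$. The direction $g$ in that step is orthogonal to $\hat x_h(k)$, while (6) gives $\langle g,x_h^*\rangle\ge\sqrt s/2$. Hence $\|\hat x(k)-x^*\|\ge\sqrt s/2$. Finally, $j(k)D/2\le k+2D$ by (3), and $\sqrt{s_0}/2=1/(4\sqrt\kappa)$. ∎

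The matching algorithms are classical. The first is Peaceman–Rachford splitting [17], with the contraction factor found in [18]. The second applies cutting planes to a contraction, as in [19]. We include the proofs to show that both fit our model.

**Lemma 4.** With one Euclidean projection per cluster in each round:

(i) $\Lambda^*\ge D^{-1}\ln(1/q)$.

(ii) If $D=2$, then $\Lambda^*\ge1/(5d)$.

*Proof.* (i) Let $J=(I+M/L)^{-1}$, which can be computed from the public costs. For $\xi=x-y$ and $m=(M(x)-M(y))/L$, we have

$$2\langle\xi,m\rangle\ge\frac2\kappa\|\xi\|^2\ge\frac1\kappa\big(\|\xi\|^2+\|m\|^2\big).$$

Thus $\|\xi-m\|^2\le q\|\xi+m\|^2$, which means that $2J-I$ is $\sqrt q$-Lipschitz. Since $2\Pi_X-I$ is nonexpansive,

$$S=(2\Pi_X-I)\circ(2J-I)\tag{12}$$

is a $\sqrt q$-contraction. By (1), its fixed point is $u^*=x^*+M(x^*)/L$, and $J(u^*)=x^*$. As $J$ is nonexpansive, the iterates $u(i+1)=S(u(i))$ satisfy $\|J(u(i))-x^*\|\le q^{i/2}\|u(0)-u^*\|$.

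Let $t_h(i)$ be the round in which cluster $h$ makes its $i$-th projection, as early as possible. Then $t_h(1)=1$ and

$$t_h(i+1)=\max\{t_h(i)+1,\ t_{h'}(i)+D_{h'}\}.$$

Induction gives $t_h(i)\le(iD+D_{h'})/2$, which proves (i).

(ii) The map $T(x)=\Pi_X[x-(\mu/L^2)M(x)]$ is a $\sqrt{1-\kappa^{-2}}$-contraction with fixed point $x^*$. Evaluating it takes one round. With $r(x)=x-T(x)$, contraction gives

$$\|x-x^*\|\le2\kappa^2\|r(x)\|,\qquad \langle r(x),x-x^*\rangle\ge\tfrac12\|r(x)\|^2.$$

Start from the ball of radius $2\sqrt2$ about the origin. In each round, evaluate $r$ at the centroid $x$ of the current body. Stop if $r(x)=0$, and otherwise keep the part where $\langle r(x),w-x\rangle\le0$. By Grünbaum's theorem [20], a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on each side.

Let $r_k$ be the smallest residual norm in the first $k$ rounds. The remaining body contains the ball of radius $\min\{r_k/2,\sqrt2\}$ about $x^*$. Comparing volumes gives

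$$\min\{r_k/2,\sqrt2\}\le2\sqrt2\,(1-1/e)^{k/(2d)}.$$

Report $T(x)$ for the centroid $x$ with the smallest residual. Its error is at most $\min\{2\kappa^2r_k,2\sqrt2\}\le12\kappa^2e^{-k/(5d)}$. ∎

**Theorem 2.** Let $\kappa\ge2$.

(i) If $Q=1$, $D=2$ and $d\ge30$, then

$$\max\Big\{\frac1\kappa,\frac1{5d}\Big\}\le\Lambda^*\le\frac3\kappa+\frac{280}d.$$

(ii) For any $Q$ and $D$, if $\delta:=\kappa DQ/d\le1/8$, then

$$1\le\frac{\Lambda^*}{D^{-1}\ln\frac{\kappa+1}{\kappa-1}}\le1+\delta+50\,\delta\ln\frac{16}\delta.$$

*Proof.* For $\kappa\ge2$, we have $2/\kappa\le\ln(1/q)\le3/\kappa$. Lemma 4 gives both lower estimates. Theorem 1 gives $\Lambda^*\le\Lambda_\delta$. Use it with $\delta=1$ in (i). In (ii), use the stated $\delta$, noting that $d\ge8\kappa DQ\ge15DQ$. ∎

**Remark 2 (Finite horizons).** For a horizon of $K$ rounds, replace $X_h$ by the convex hull of $z_h^*$ and the answers of those rounds. These answers and the equilibrium do not change. The bound of Theorem 1 therefore holds for all $k\le K$ on polytopes with at most $KQ+1$ vertices.

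## V. Consequences

### A. Projected Gradient Tracking

In the algorithm of [1], agent $i$ of cluster $h$ holds an averaged estimate $v^i$ and a gradient tracker $y_h^i$. It updates its decision to

$$(1-\gamma)\Pi_{X_h}[v_h^i]+\gamma\Pi_{X_h}[v_h^i-\alpha y_h^i].$$

If the initial feasible points are obtained by projection, this is an algorithm of Section II-B with $Q=2\max_hN_h$. For $d\ge15DQ$, Theorem 1 applies to the estimate of any agent fixed in advance. It also applies to every deterministic modification with the same number of calls, including those that use momentum, adaptive parameters, non-Euclidean projections or exact best responses.

To compare with the rate of [1], take the costs (2), one agent per cluster, and uniform inter-cluster weights. Both agents then hold the same estimate $v(k)$ for $k\ge1$. While the projections are inactive, $v(k+1)=v(k)-\theta M(v(k))$ with $\theta=\alpha\gamma/2$. The usual calculation for gradient play gives

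$$\|v(k+1)\|^2=(1-2\theta\mu+\theta^2)\|v(k)\|^2\ge(1-\kappa^{-2})\|v(k)\|^2$$

for all $\alpha$ and $\gamma$. Near an interior equilibrium of this game, the algorithm thus needs $\Omega(\kappa^2)$ rounds to halve its error. Under the conditions of Theorem 2(i), and with public costs, the asymptotic number of rounds per halving can be reduced to order $\min\{\kappa,d\}$ and no further.

### B. Fixed Points of Contractions

**Corollary 1.** Let $\rho\in[1/\sqrt3,1)$, $d\ge30$ and $\delta\in(0,1]$. Consider a deterministic algorithm that reports $\hat u(k)$ after $k$ evaluations of an unknown Euclidean $\rho$-contraction of $\mathbb R^{2d}$. There is such a contraction, with fixed point $u^*$ of norm at most $3$, for which

$$\liminf_{k\to\infty}\|\hat u(k)-u^*\|^{1/k}\ge\rho^{1+\delta}(\delta/16)^{100/d}.$$

*Proof.* Choose $\kappa\ge2$ with $q=\rho^2$, and run the algorithm on the map (12) for the costs (2). Each evaluation is one round with $Q=1$ and $D=2$. Apply Theorem 1 to $\hat x(k)=J(\hat u(k))$. The claim follows from $\|\hat x(k)-x^*\|\le\|\hat u(k)-u^*\|$ and $\|u^*\|\le2\|x^*\|\le2\sqrt2$. ∎

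## VI. Conclusions and Future Work

We have shown that private action sets alone limit deterministic NE seeking to a linear worst-case rate, when the sets are accessed through optimization calls. This holds in fixed dimension and with public quadratic costs. For $\kappa\ge2$, $d\ge30$ and one call per cluster between exchanges, the optimal exponent has order $1/\min\{\kappa,d\}$. As $d/(\kappa DQ)\to\infty$, Peaceman–Rachford splitting attains its leading constant. Our analysis does not cover randomized algorithms, and it does not determine the optimal exponent when $DQ$ is large and $d\ll\kappa DQ$. We leave both questions for future work.
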